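# Reordering Buffers for General Metric Spaces without Tree Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A server with a reordering buffer of size $k$ receives a sequence of points in a metric space and may always visit any one of the first $k$ unserved points. Its goal is to keep the distance traveled small. Englert, Räcke, and Westermann gave a randomized online algorithm with competitive ratio $O(\log^2 k\cdot\log n)$ for $n$-point metrics. Englert and Räcke later improved the ratio to $O(\log k\cdot\log n)$. Both proofs analyze an algorithm for trees and then apply a random tree embedding.

We give a short, self-contained proof of a stronger bound: a deterministic algorithm is $O(\log n+\log k)$-competitive on every $n$-point metric. It serves a set of requests once their total waiting time equals the length of a round trip through them. It needs no advance knowledge of the metric, but on general metrics it takes time exponential in $k$. On trees it runs in polynomial time, and the same proof recovers the bounds of both papers for trees and HSTs, as well as their polynomial-time randomized results.

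**Keywords:** online algorithms, competitive analysis, reordering buffers, general metrics

## 1. Introduction

An instance of the reordering buffer problem consists of a metric space $(V,d)$, a starting point $s_0\in V$, and a finite sequence of requests, each located at a point of $V$. The first $k$ unserved requests form the *buffer*. In each step the server moves to a buffered request and pays the distance. That request leaves the buffer, and the next request of the input, if there is one, enters. The model describes devices whose set-up cost depends on the previous job, such as a disk head, a graphics pipeline, or a painting station [8, 13].

An online algorithm must move without seeing the requests that have not yet entered the buffer. It is $\rho$-competitive if its cost on every input is at most $\rho\cdot\mathrm{OPT}$, where $\mathrm{OPT}$ is the cost of an optimal offline schedule with the same buffer size and starting point. For a randomized algorithm we take the expected cost on an input fixed in advance, that is, the adversary is oblivious. We assume $k,n\ge2$ and take logarithms to base 2.

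The main theorem of Englert, Räcke, and Westermann [8] states that every $n$-point metric admits a randomized $O(\log^2k\cdot\log n)$-competitive algorithm. This paper gives a simpler proof of that theorem. The proof works directly in the given metric, and it yields the smaller ratio $O(\log n+\log k)$ without randomization.

### 1.1 Related Work

Räcke, Sohler, and Westermann [13] introduced the problem for uniform metrics. Englert and Westermann [9] obtained the ratio $O(\log k)$ on stars. For $n$ equally spaced points on a line, Gamzu and Segev [11] obtained $O(\log n)$, and Englert [6] simplified their proof.

In the tree algorithm of [8], buffered requests pay for the edges that lead to the server. Its ratio was bounded by $O(D\log k)$ on trees of unweighted diameter $D$ and by $O(\log^2k)$ on hierarchically well-separated trees (HSTs). The theorem for general metrics then follows from the embedding of Fakcharoenphol, Rao, and Talwar [10]. Englert and Räcke [7] sharpened the analysis of this algorithm to $O(\log D+\log k)$ on trees and obtained $O(\log k\cdot\log n)$ on general metrics.

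Kohler and Räcke [12] gave a deterministic algorithm for general metrics with ratio $O(\log\Delta+\min\{\log n,\log k\})$, where $\Delta$ is the aspect ratio. Since $\Delta$ is not bounded in terms of $n$ and $k$, this does not imply the theorem of [8], and it is incomparable with our bound.

In online service with delay [1], waiting is penalized instead of being limited by a buffer. Touitou [14] gave a deterministic $O(\log n)$-competitive algorithm for that problem. As noted in [4], no reduction between the two problems is known.

Several of our ingredients come from earlier work.

- From [8] we take the virtual clock, the division into selection and processing steps, the rule of finishing at the farthest served point, and the synchronization with the offline schedule. Our *late* requests play the role of the discount in that paper.
- Serving requests when their waiting cost reaches their service cost is the classical rule for TCP acknowledgment [5]. Versions of it for subtrees appear in multi-level aggregation [2].
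- The distance between the two servers is a standard potential function. Ignoring very short edges is a standard way to replace $\Delta$ by $n$. Forms of both appear in [14].

### 1.2 Our Results

Section 2 describes a deterministic algorithm, ONLINE, and Section 3 proves the following theorem.

**Theorem 1.** *On every metric space, ONLINE is $O(\log n+\log k)$-competitive, where $n$ is the number of distinct points among the starting point and the requests. It uses only distances among its current position and the buffered requests.*

As $\log n+\log k\le 2\log^2k\cdot\log n$, this implies the main theorem of [8], and likewise the bound of [7] for general metrics. To our knowledge, the bound of Theorem 1 is new.

The simplification comes from keeping accounts for requests instead of edges. The analysis in [8] maintains four counters per edge and moves payment between edges by a case distinction. It counts the requests held by only one of the two algorithms, and it needs a second discount scheme for HSTs. Here we group requests by arrival time and waiting time, and ask of each group only whether a short tour covers it. The proof of Theorem 1 uses no outside result.

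ONLINE computes shortest tours through subsets of the buffer, which in general takes time exponential in $k$. Section 4 shows that the same analysis also gives the tree bounds of [7, 8] and an efficient algorithm for general metrics.

**Theorem 2.** *On a weighted tree of unweighted diameter $D$, ONLINE runs in polynomial time and is $O(\log D+\log k)$-competitive. On a $c$-HST with constant $c>1$, it is $O(\log k)$-competitive.*

**Corollary 3.** *For every $n$-point metric given in advance, there is a randomized polynomial-time algorithm that is $O(\log k\cdot\log n)$-competitive against an oblivious adversary.*

## 2. The Algorithm

When measuring distances, we identify a request with its location. Let $\mathsf{tour}(X)$ be the length of a shortest closed walk through all points of $X$, and write $\mathsf{tour}(X,v)$ for $\mathsf{tour}(X\cup\{v\})$. By the triangle inequality, $\mathsf{tour}$ is monotone under inclusion and $\mathsf{tour}(\{x,y\})=2d(x,y)$. Joining two closed walks at a common point gives

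$$\mathsf{tour}(X\cup Y)\le\mathsf{tour}(X)+\mathsf{tour}(Y)\quad\text{if $X$ and $Y$ share a point.}\tag{1}$$

ONLINE keeps a virtual clock that starts at $0$. The *arrival time* $a(r)$ of a request $r$ is the clock value when $r$ enters the buffer. The *age* of $r$ at time $t$ is $t-a(r)$, and $\mathsf{age}(X)$ denotes the sum of the ages in a set $X$.

The algorithm runs in phases $p=1,2,\dots$ until the buffer is empty. Phase $p$ begins with the server at $s_{p-1}$ and has two steps.

- **Selection Step.** Call a nonempty set $X$ of buffered requests *ripe* if $\mathsf{age}(X)\ge\mathsf{tour}(X,s_{p-1})$. Advance the clock by the least amount, possibly zero, after which some set is ripe. Let $t_p$ be the resulting time, and let $S_p$ be a ripe set of maximum cardinality.

- **Processing Step.** Let $s_p$ be a request of $S_p$ that is farthest from $s_{p-1}$. Serve the other requests of $S_p$ in the order of a shortest tour through $S_p$ that starts at $s_{p-1}$, and then serve $s_p$. The clock stands still during this step. Requests that enter the buffer meanwhile wait for a later phase.

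Every phase serves at least one request, so the algorithm terminates.

## 3. General Metric Analysis

Let $H$ be a finite connected graph with positive edge lengths. Its vertices include $s_0$ and the requested points, and its shortest-path distances between these points agree with $d$. Let $D\ge1$ be a number with the following property.

**Property 1 (Short edges contribute little).** *For every $x>0$ and every simple path in $H$, the edges of the path that have length at most $x$ have total length at most $Dx$.*

We prove that ONLINE is $O(\log D+\log k)$-competitive. Theorem 1 is the case in which $H$ is the complete graph on the $n$ points and $D=n$. Only Lemma 9 refers to $H$.

### 3.1 Waiting Times

We begin with two consequences of the selection rule.

**Observation 4.** *When $S_p$ is selected, every set $X$ of buffered requests satisfies*

*(a) $\mathsf{age}(X)\le\mathsf{tour}(X,s_{p-1})$, and*

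*(b) $\mathsf{age}(X)\le\mathsf{tour}(X,r)$ for every $r\in S_p$, provided that $X\cap S_p=\emptyset$.*

*Proof.* If (b) failed, then $X$ would be nonempty and (1) would give
$$\mathsf{age}(S_p\cup X)>\mathsf{tour}(S_p,s_{p-1})+\mathsf{tour}(X,r)\ge\mathsf{tour}(S_p\cup X,s_{p-1}).$$
Thus $S_p\cup X$ would be a larger ripe set.

Inequality (a) holds when the phase begins. For $p=1$ all ages are zero. For $p>1$, apply (b) to phase $p-1$ with $r=s_{p-1}$, and note that the requests added since then have age zero. The clock stops as soon as a nonempty set reaches equality, so (a) still holds at the selection. ∎

The *weight* of a request $r\in S_p$ is its waiting time $w(r)=t_p-a(r)$. Let $w(X)$ be the total weight of a set $X$, and let $W$ be the total weight of all requests. Since $S_p$ is ripe, Observation 4(a) gives

$$w(S_p)=\mathsf{tour}(S_p,s_{p-1}).\tag{2}$$

**Observation 5.** *The cost of ONLINE is at most $\frac32W$.*

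*Proof.* The route in phase $p$ shortcuts the walk that follows the whole tour and then moves from $s_{p-1}$ to $s_p$. By (2), these two parts have lengths $w(S_p)$ and at most $w(S_p)/2$. ∎

Fix an optimal schedule, also called OPT, and run it on the same clock: in phase $p$ it serves its next $|S_p|$ requests, all at time $t_p$. Let $o_p$ be its position after phase $p$, with $o_0=s_0$. Let $w^*(r)$ be the time at which OPT serves $r$, minus $a(r)$. We call $r$ *late* if $w^*(r)>6w(r)$.

**Observation 6.** *All values $w^*(r)$ are nonnegative, and the late requests have total weight at most $W/6$.*

*Proof.* The $i$-th request served by OPT is among the first $i+k-1$ requests of the input. All of these enter the online buffer before ONLINE's $i$-th service, so $w^*(r)\ge0$. The two schedules have the same multiset of service times. Hence $\sum_r w^*(r)=W$, and the bound follows. ∎

### 3.2 A Single Phase

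We use twice the distance between the two servers as a potential. The next lemma says that the potential pays for most of a phase if most of the served weight lies on a short tour through OPT's position.

**Lemma 7.** *For every phase $p$ and every $A\subseteq S_p$,*
$$w(S_p)+2d(s_p,o_p)-2d(s_{p-1},o_p)\le 3\,w(S_p\setminus A)+4\,\mathsf{tour}(A,o_p).$$

*Proof.* Write $s=s_{p-1}$, $s'=s_p$, $o=o_p$, $b=w(S_p\setminus A)$, and $\tau=\mathsf{tour}(A,o)$. If $A$ is empty, then by (2) the left side is at most $w(S_p)+2d(s,s')\le2w(S_p)=2b$.

Otherwise pick $u\in A$. Observation 4(a) and (1) give
$$w(S_p)\le b+\mathsf{tour}(A,s)\le b+\tau+2d(s,x)\quad\text{for }x\in\{u,o\}.\tag{3}$$
By the choice of $s'$ as a farthest request, and by (2),
$$2d(s,u)+d(u,s')\le d(s,u)+d(u,s')+d(s',s)\le w(S_p).$$
Comparing this with (3) for $x=u$ yields $d(u,s')\le b+\tau$. Since $2d(u,o)\le\tau$, we get $2d(s',o)\le2b+3\tau$. Adding (3) for $x=o$ proves the lemma. ∎

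Now sum over all phases and use $d(s_{p-1},o_p)\le d(s_{p-1},o_{p-1})+d(o_{p-1},o_p)$. The potential starts at zero and is never negative. So for any choice of sets $A_p\subseteq S_p$,

$$W\le2\,\mathrm{OPT}+3\sum_p w(S_p\setminus A_p)+4\sum_p\mathsf{tour}(A_p,o_p).\tag{4}$$

It remains to choose these sets.

### 3.3 Groups

We partition the requests that have positive weight and are not late. For a *scale* $\delta\in\{2^i:i\in\mathbb Z\}$ and an integer $j\ge0$, the *group* with parameters $(\delta,j)$ consists of those among them that satisfy
$$2\delta\le w(r)<4\delta\qquad\text{and}\qquad j\delta\le a(r)<(j+1)\delta.$$
Empty groups are ignored. For a group $G$, let $p(G)$ be the first phase in which ONLINE serves a member of $G$, and put $\tau(G)=\mathsf{tour}(G,o_{p(G)})$.

**Lemma 8.** *Every group $G$ satisfies $|G|\le k$ and $w(G\setminus S_{p(G)})\le4\tau(G)$.*

*Proof.* Let $p=p(G)$ and $r\in G\cap S_p$. Then $t_p=a(r)+w(r)\ge(j+2)\delta$. So when $S_p$ is selected, every member of $G$ is in the buffer, which gives $|G|\le k$. Moreover, each member then has age greater than $\delta$, which is more than a quarter of its weight. By Observation 4(b),
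$$w(G\setminus S_p)\le4\,\mathsf{age}(G\setminus S_p)\le4\,\mathsf{tour}(G\setminus S_p,r)\le4\tau(G).\qquad∎$$

Call $G$ *compact* if $\tau(G)\le w(G)/64$, and *spread* otherwise. By Lemma 8, ONLINE serves almost all the weight of a compact group in one phase, which is the situation that Lemma 7 handles. A spread group forces OPT to travel.

**Lemma 9.** *The spread groups have total weight $W_{\mathrm{spread}}=O(\log D+\log k)\cdot\mathrm{OPT}$.*

*Proof.* Let OPT move along shortest paths of $H$. A *step* is one traversal of an edge. Its time is that of its phase, and its length $\ell$ is that of the edge. The lengths of all steps sum to $\mathrm{OPT}$.

Fix a spread group $G$ with parameters $(\delta,j)$, and define its *window* as $I_G=[j\delta,(j+25)\delta)$. Every $r\in G$ has $w(r)<4\delta$ and $0\le w^*(r)\le 6w(r)<24\delta$. Hence $I_G$ contains $t_{p(G)}$ and all times at which OPT serves members of $G$. The route of OPT during $I_G$ is therefore a walk that visits $o_{p(G)}$ and all of $G$.

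Join each member of $G$ to $o_{p(G)}$ by a simple path made of edges of this walk, and let $F$ be the union of these at most $k$ paths. Traversing every edge of $F$ twice gives a closed walk through $G$ and $o_{p(G)}$. So $F$ has length at least $\tau(G)/2>w(G)/128$.

Call an edge *short* if its length is at most $\delta/(128kD)$. By Property 1, the short edges of $F$ have total length at most $\delta/128\le w(G)/256$. The other edges of $F$ thus have total length at least $w(G)/256$. This remains true if each length is capped at $k\delta$, because a single capped edge contributes $k\delta\ge w(G)/4$. Therefore

$$w(G)\le256\sum_{\substack{\text{steps $e$ during } I_G\\ \ell(e)>\delta/(128kD)}}\min\{\ell(e),k\delta\}.\tag{5}$$

Sum (5) over all spread groups, and consider one step of length $\ell$. It lies in at most 25 windows of each scale, and it is counted only at scales $\delta<128kD\ell$.

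- Over the scales $\delta\le\ell/k$, the terms $k\delta$ form a geometric series with sum at most $2\ell$.
- At most $8+\log(k^2D)$ scales satisfy $\ell/k<\delta<128kD\ell$, and the term at each of them is $\ell$.

Hence $W_{\mathrm{spread}}\le256\cdot25\cdot\bigl(10+\log(k^2D)\bigr)\cdot\mathrm{OPT}$. ∎

*Proof of Theorem 1.* Let $A_p$ consist of the requests of $S_p$ that belong to compact groups $G$ with $p(G)=p$. The tours of all these groups pass through $o_p$, so (1) gives
$$\sum_p\mathsf{tour}(A_p,o_p)\le\sum_{G\text{ compact}}\tau(G)\le\frac W{64}.$$
A request of positive weight that lies in no $A_p$ is late, or belongs to a spread group, or belongs to $G\setminus S_{p(G)}$ for a compact group $G$. By Observation 6 and Lemma 8,
$$\sum_p w(S_p\setminus A_p)\le\frac W6+W_{\mathrm{spread}}+\frac{4W}{64}.$$
Substituting both bounds into (4) gives $W\le2\,\mathrm{OPT}+3W_{\mathrm{spread}}+\frac34W$. By Observation 5 and Lemma 9, the cost of ONLINE is at most
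$$\tfrac32W\le12\,\mathrm{OPT}+18\,W_{\mathrm{spread}}=O(\log D+\log k)\cdot\mathrm{OPT}.$$
Taking the complete graph and $D=n$ proves the theorem. ∎

## 4. Tree and HST Analysis

This section is not needed for Theorem 1. By a *$c$-HST* we mean a rooted tree in which the edge lengths along every downward path decrease by a factor of at least $c$ from one edge to the next. This includes the HSTs of [8].

*Proof of Theorem 2.* Apply Section 3 with the tree as $H$. Property 1 holds when $D$ is the unweighted diameter, since a simple path has at most that many edges. In a $c$-HST, a simple path consists of at most two downward paths. On each of them, the edges of length at most $x$ sum to at most $x(1+c^{-1}+c^{-2}+\cdots)$. So Property 1 holds with the constant $D=2c/(c-1)$. This proves both ratios.

For the running time, root the tree at the server's position $s$. A shortest tour through $X\cup\{s\}$ is a depth-first traversal of the subtree that this set spans. At the start of a phase we compute, for each $j\ge1$ up to the number of buffered requests,
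$$m_j=\min_{|X|=j}\bigl(\mathsf{tour}(X,s)-\mathsf{age}(X)\bigr),$$
together with a minimizing set of buffered requests. These values are nonnegative by the proof of Observation 4.

To compute them, attach each buffered request to its location as a leaf, by an edge of length zero. Let $f_v(j)$ be the analogous minimum for the subtree of $v$, with $v$ in place of $s$. A request leaf $r$ has $f_r(1)=-\mathsf{age}(\{r\})$. A child $u$ of $v$ contributes $0$ if it supplies no request, and $2d(u,v)+f_u(i)$ if it supplies $i\ge1$ requests. Merging the children one at a time takes $O(k^2)$ operations per edge.

The clock then advances by $\min_j m_j/j$. For the largest $j$ that attains this minimum, the minimizing set is a ripe set of maximum cardinality. Each phase multiplies the common denominator of the clock values by at most $k$, so for rational edge lengths all numbers have polynomial size. ∎

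*Proof of Corollary 3.* We use the following theorem of [10]. Given an $n$-point metric $(V,d)$, one can sample in polynomial time a 2-HST $T$ with leaf set $V$ such that, for all $x,y\in V$, we always have $d_T(x,y)\ge d(x,y)$, and $\mathbb E[d_T(x,y)]\le O(\log n)\cdot d(x,y)$.

Run ONLINE on $T$ and serve the requests in the resulting order. The cost of this order under $d$ is at most its cost under $d_T$. By Theorem 2, that is at most $O(\log k)$ times the $d_T$-cost of a fixed schedule that is optimal for $d$. The latter cost has expectation $O(\log n)\cdot\mathrm{OPT}$. ∎

## 5. Conclusions

Grouping requests by their waiting times gives the ratio $O(\log n+\log k)$ on all metrics, and the same argument covers trees and HSTs. The authors of [8] asked whether a ratio polylogarithmic in $k$ and $n$ is possible when the metric is not known in advance. Theorem 1 shows that it is, if running time is unrestricted. We have not shown that this ratio can be reached in polynomial time on general metrics.

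Their question of whether a ratio polylogarithmic in $k$ alone is possible is not settled here. In our proof, $n$ enters only where short edges are discarded in Lemma 9. Removing it may require a different kind of argument: already on a line, shrinking the buffer by a constant factor can increase the optimal cost by a factor of $\Omega(\min\{k,\log n\})$ [3].
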